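# A Dimension-Free Incremental Small-Gain Theorem for Learning Mixed $\mathcal H_2/\mathcal H_\infty$ Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed $\mathcal H_2/\mathcal H_\infty$ design protects a plant against unmodeled dynamics. Guarantees for learning such designs usually require those dynamics to be absent from the data, or measured. We let them act, unobserved, in every experiment. The plant is an unknown continuous-time linear system with measured state. Brownian noise and an unknown causal operator of incremental gain $\rho$ enter it through the same unknown matrix. The operator may be nonlinear, time-varying and infinite-dimensional.

Suppose that a gain in a prescribed compact class attains the $\mathcal H_\infty$ level $\gamma$, and that $\rho\gamma<1/4$. From experiments restarted at rest, and without an initial stabilizer, we learn a stabilizing gain. Up to any tolerance, its nominal $\mathcal H_\infty$ and $\mathcal H_2$ norms are within the factor $1/(1-2\rho\gamma)$ of $\gamma$ and of the constrained optimum. Data and energy are polynomial in the dimension, the inverse tolerances, and a conditioning bound on the plant and the competing gains. The gain is selected by a search that is not claimed to run in polynomial time. For a known invertible noise matrix, one Riccati equation gives the $\mathcal H_\infty$ guarantee.

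For general gain classes the $\mathcal H_\infty$ factor is optimal. If only the ordinary gain of the operator is bounded, learning with polynomial energy can require $\rho\gamma=O(\sqrt{\log m/m})$ for $m$ inputs.

**Index Terms:** Robust control, $\mathcal H_\infty$ control, policy optimization, unmodeled dynamics, sample complexity.

## I. Introduction

Policy optimization (PO) for mixed $\mathcal H_2/\mathcal H_\infty$ control now has a convergence theory [1]–[3]. The $\mathcal H_\infty$ constraint is there to keep the loop stable when an unmodeled operator $\Sigma$ feeds the output back into the disturbance channel. But if the physical plant contains $\Sigma$, so does every experiment performed on it. The resulting errors are biases, and more data do not remove them.

Existing guarantees fall mainly into three groups.

(i) *Learning from the nominal plant.* Dean et al. [4] bound the sample complexity of exactly linear systems. Cui and Molu [1] give a double-loop policy iteration for the continuous-time mixed problem and study its input-to-state stability under sufficiently small update errors. Their sampling scheme needs the disturbance record, the noise matrix and a robustly stabilizing initial gain.

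(ii) *Design from a given noisy record.* The matrix S-lemma [5] decides whether an energy bound on the residuals certifies a controller. It does not say when such a record can be obtained.

(iii) *Online adaptation.* Exhaustive switching [6] tolerates large perturbations but may try exponentially many controllers on the plant. Chen, Ghai, Hazan and Megretski [7] give an efficient method for fully actuated plants, whose tolerated gain decays polynomially with the dimension. These methods need neither resets nor incremental bounds.

*We ask how much of the small-gain margin survives when the controller must be learned, from polynomially many data, with $\Sigma$ in the loop.* The plant is
$$
\mathrm dx=(Ax+Bu+Dv)\,\mathrm dt+D\,\mathrm dw,\qquad v=\Sigma(z),\qquad z=(x,u),\qquad x(0)=0. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $p=n+m$, and $w$ is a standard Brownian motion. Known weights $Q,R\succ0$, as in [1], are absorbed by a change of coordinates. The learner does not know $A,B,D,\Sigma$ and sees neither $v$ nor $w$. The matrix $D$ may be rank deficient, as it is for mechanical systems.

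**Contributions:**

- When $\Sigma$ has incremental gain $\rho$, we bound the covariance of the nonlinear loop (1) from both sides by the response of the nominal linear loop. In particular, passive fluctuations reveal the finite-horizon robustness margin to within $\rho$ (Theorem 1, Corollary 1).
- For $\rho\gamma<1/4$ and resettable experiments, polynomially many data solve the mixed problem to within the factor $1/(1-2\rho\gamma)$ in both norms (Theorem 2). The comparison is with the gains in a compact class that obey a conditioning bound. With a known model the small-gain condition is $\rho\gamma<1$, so learning costs at most a factor of four in any dimension.
- For known invertible $D$, the $\mathcal H_\infty$ guarantee holds for $\rho\gamma<1/2$ and needs no search (Theorem 3).
- The $\mathcal H_\infty$ factor is optimal already for two-element classes (Theorem 4). The incremental bound cannot be replaced by an ordinary gain bound (Theorem 5).

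We know of no earlier polynomial-data guarantee that tolerates a dimension-free fraction of the margin for general plants and nonlinear dynamic $\Sigma$.

Several ingredients are borrowed. Bounding a variance by the Cramér–Rao and Poincaré inequalities is classical [8], and the path-space lower bound is known in physics as a fluctuation–response inequality [9]. Gradual continuation appears in iterative identification and control [10] and in discount annealing [11]. Theorem 3 uses the Gaussian integration by parts behind best linear approximations [12]. Theorem 5 adapts the hidden-direction argument for misspecified linear bandits and reinforcement learning [13], [14].

**Notations:** The Euclidean norm is $|\cdot|$. The $L_2[0,h]$ norm and operator norms are $\|\cdot\|$. For a gain $K$, put
$$
A_K=A-BK,\qquad F_Kz=u+Kx,\qquad T_K(s)=\begin{bmatrix}I\\-K\end{bmatrix}(sI-A_K)^{-1}D .
$$
The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|T_K\|_2$ and $\|T_K\|_\infty$. The operators induced on $[0,h]$, from rest, by $T_K$ and $(sI-A_K)^{-1}$ are $T_K^h$ and $R_K^h$. The singular values of $T_K^h$ are $s_1(K)\ge s_2(K)\ge\cdots$. Constants in $O(\cdot)$ are absolute.

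**Paper Structure:** Section II relates fluctuations to nominal responses. Section III gives the learning scheme and its analysis. Section IV gives two examples that limit every learner. The lemmas are proved in the Appendix.

## II. PO: Fluctuation–Response Connection

**Assumption 1:** $\Sigma(0)=0$, and for all $t>0$ and all locally square-integrable $z,z'$,
$$
\|\Sigma(z)-\Sigma(z')\|_{L_2[0,t]}\le\rho\,\|z-z'\|_{L_2[0,t]} .
$$
Each experiment, or *episode*, restarts (1) at rest with the same $\Sigma$ and fresh noise.

Fix a horizon $h$ and any gain $K_0$. An episode applies
$$
u=-K_0x+\xi,\qquad \mathrm d\xi=-b\,\xi\,\mathrm dt+\sigma b\,\mathrm d\beta,\qquad \xi(0)=0, \tag{2}
$$
where $b>0$, $\sigma\ge0$, and $\beta$ is an independent standard Brownian motion. By Picard iteration and Gronwall's inequality, (1)–(2) has a unique pathwise solution. It depends causally and continuously on $(w,\beta)$ and has moments of all orders. Let $\mathcal C$ be the covariance operator of $z$ on $L_2([0,h];\mathbb R^p)$, and let $S=\mathcal C^{1/2}$.

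The corresponding nominal response $G(d,g)=(x,u)$ is the solution, from rest, of
$$
\dot x=Ax+Bu+Dd,\qquad u=-K_0x+\xi,\qquad \dot\xi=-b\xi+\sigma bg. \tag{3}
$$
In (3) we have $\|\xi\|\le\sigma\|g\|$.

**Theorem 1 (Fluctuations and responses):** *Under Assumption 1, the following hold.*

*(a) Every $\bar z=G(d,g)$ lies in the range of $S$. The least-norm solution of $Sa=\bar z$ satisfies*
$$
\|a\|^2\le(\|d\|+\rho\|\bar z\|)^2+\|g\|^2 .
$$

*(b) Let $\Psi$ be a bounded coercive quadratic form such that*
$$
\Psi(d,g)\le\big(\|d\|-\rho\|G(d,g)\|\big)_+^2+\|g\|^2\quad\text{for all }d,g. \tag{4}
$$
*Then there is a linear map $a\mapsto(d,g)$ with $Sa=G(d,g)$ and $\Psi(d,g)\le\|a\|^2$.*

*Proof.* Fix $y\in L_2$ and put $f=\langle y,z\rangle$, so that $\operatorname{Var}f=\|Sy\|^2$.

(a) Let $I=(\|d\|+\rho\|\bar z\|)^2+\|g\|^2$ and $\mu>0$. The process $z+\mu\bar z$ solves (1)–(2) when $(w,\beta)$ is given the additional drift
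$$
\big(\mu d+\Sigma(z)-\Sigma(z+\mu\bar z),\ \mu g\big).
$$
This drift is adapted, and its squared $L_2$ norm is at most $\mu^2I$ on every path. Girsanov's theorem gives a density $L$, with $\mathbb EL^2\le e^{\mu^2I}$, under which the shifted noise is Brownian. By pathwise uniqueness, $z+\mu\bar z$ has under that density the original law of $z$. Hence $\mathbb E[Lf]+\mu\langle y,\bar z\rangle=\mathbb Ef$, and
$$
\mu|\langle y,\bar z\rangle|=\big|\mathbb E[(L-1)(f-\mathbb Ef)]\big|\le(e^{\mu^2I}-1)^{1/2}\|Sy\| .
$$
Letting $\mu\to0$ gives $|\langle y,\bar z\rangle|\le\sqrt I\,\|Sy\|$ for all $y$. Apply the Riesz theorem to the functional $Sy\mapsto\langle y,\bar z\rangle$.

(b) Add a deterministic drift $(d_0,g)$ to a fixed noise path, and let $z'$ be the new solution. Then $z'-z=G(d,g)$ with $d=d_0+\Sigma(z')-\Sigma(z)$. Thus $\|d_0\|\ge\|d\|-\rho\|G(d,g)\|$, and (4) gives $\Psi(d,g)\le\|d_0\|^2+\|g\|^2$. Identifying $\Psi$ with its operator,
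$$
|\langle y,z'-z\rangle|\le\|\Psi^{-1/2}G^*y\|\,\big(\|d_0\|^2+\|g\|^2\big)^{1/2}.
$$

Expand the white noise in an orthonormal basis. The conditional mean of $f$ given finitely many coefficients is then a Lipschitz function of independent standard normals, with constant $\|\Psi^{-1/2}G^*y\|$. By the Gaussian Poincaré inequality, its variance is at most the square of that constant. Martingale convergence gives $\|Sy\|\le\|\Psi^{-1/2}G^*y\|$.

Therefore $S=U\Psi^{-1/2}G^*$ for a contraction $U$. Take adjoints and set $(d,g)=\Psi^{-1/2}U^*a$. ∎

**Corollary 1 (Passive certificate):** *Under Assumption 1, if $\sigma=0$ and $D\ne0$, then for every $K_0$ and $h>0$,*
$$
\big|\,\|\mathcal C\|^{-1/2}-\|T_{K_0}^h\|^{-1}\big|\le\rho .
$$

*Proof.* Write $T=T^h_{K_0}$. Part (a) gives $\|Td\|\le\|S\|(\|d\|+\rho\|Td\|)$, so $\|S\|^{-1}\le\|T\|^{-1}+\rho$. The other bound is trivial if $\rho\|T\|\ge1$. Otherwise use (b) with $\Psi=(1-\rho\|T\|)^2\|d\|^2+\|g\|^2$. ∎

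**Remark 1:** Part (a) assumes no stability. An incrementally bounded $\Sigma$ therefore cannot make a fragile loop look quiet. No dimension enters either bound.

## III. Policy Optimization via Horizon Continuation

**Assumption 2:** The learner knows $\gamma$, $\rho$, a number $M\ge1$, and a compact set $\mathcal G$ of gains of norm at most $M$. The plant satisfies $\|A\|,\|B\|,\|D\|/\gamma\le M$, and
$$
\mathcal K=\{K\in\mathcal G:\ A_K\text{ Hurwitz},\ \|(sI-A_K)^{-1}\|_\infty\le M,\ \|T_K\|_\infty\le\gamma\}
$$
is nonempty. The learner is given no element of $\mathcal K$.

The class $\mathcal G$ may be a ball, or it may impose a structure such as decentralization.

**Problem 1 (PO with the uncertainty in the loop):** From sampled episodes of (1), find a stabilizing gain in $\mathcal G$ whose $\mathcal H_\infty$ norm is close to $\gamma$ and whose $\mathcal H_2$ norm is close to $\inf_{K\in\mathcal K}\|T_K\|_2$.

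**Remark 2:** One cannot begin by identifying $(A,B)$ to accuracy $O(\rho)$. Consider $\dot x_1=-x_1+\kappa x_2$ and $\mathrm dx_2=(ax_1+u+v)\mathrm dt+\mathrm dw$. The filter $\rho/(s+1)$ applied to $x_2$ produces $v=(\rho/\kappa)x_1$. So $a$ is ambiguous by $\rho/\kappa$ even with unlimited data. We estimate the performance of gains directly.

Dividing $z$ by $\gamma$ replaces $(D,\rho,\gamma)$ by $(D/\gamma,\rho\gamma,1)$. In Sections III-A to III-C we therefore take $\gamma=1$ and $\rho\le\frac14-\varepsilon$, where $0<\varepsilon\le\frac14$, and Assumptions 1 and 2 are in force. The allowed failure probability is $\alpha$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal polynomial in $p,M,1/\varepsilon,1/\alpha$.

### A. The Double Loop

The outer loop lengthens the horizon. The inner loop evaluates all candidate gains on one batch of data, collected under the current gain $K_0$.

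Run $2N$ episodes of (2), and sample $z$ with a period $\delta$ that divides $h$. Let $z_i^\delta$ be the piecewise-constant interpolants, and set
$$
Z_i=\frac{z^\delta_{2i}-z^\delta_{2i-1}}{\sqrt2},\qquad \hat{\mathcal C}=\frac1N\sum_{i=1}^NZ_i\otimes Z_i,\qquad \hat S=\hat{\mathcal C}^{1/2}.
$$
For $K\in\mathcal G$ define
$$
\Phi_K(a)=\|a\|^2-\sigma^{-2}\|F_{K_0}Sa\|^2+\lambda\|F_KSa\|^2, \tag{5}
$$
and define $\hat\Phi_K$ in the same way with $\hat S$.

By Theorem 1, the first term of (5) measures the energy needed to produce the trajectory $Sa$. The second removes the share supplied by the probe. The third penalizes departures from $u=-Kx$. The estimated singular values are
$$
\hat s_j(K)=\sup\big\{s>0:\ \|\hat Sa\|^2>s^2\hat\Phi_K(a)\text{ for all }a\neq0\text{ in some $j$-dimensional subspace}\big\}, \tag{6}
$$
with $\sup\emptyset=0$. Since $\hat S$ has finite rank, (6) is a finite generalized eigenvalue problem. We call $K$ *accepted* if
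$$
\hat s_1(K)\le(1-\rho)^{-1}+\sqrt\eta .
$$

The parameters are fixed in the following order, where $c_0$ is a sufficiently small absolute constant:
$$
r_0=\frac{64M^4n^2}{\varepsilon^2},\qquad \eta=\frac{c_0\,\varepsilon^4}{r_0^2},\qquad \lambda=\frac{18M^6}{\eta^2},\qquad \Lambda=13M^3\sqrt\lambda,
$$
$$
\tau=\frac{\varepsilon}{200M^6\Lambda^2},\qquad \sigma=\frac{\sqrt\varepsilon}{8M^2\Lambda},\qquad b=\frac{40M^4}{\sigma^2\eta}.
$$
The final horizon $H$ comes from Lemma 1, and $r=\lceil r_0H\rceil$. The values $N$ and $\delta$ come from Lemma 2.

> **Algorithm 1: PO via horizon continuation**
>
> 1. Choose any $K_0\in\mathcal G$.
> 2. For $h=\tau,2\tau,\dots,H$:
>    - Run $2N$ episodes of (2) on $[0,h]$ and form $\hat S$.
>    - Replace $K_0$ by an accepted $K\in\mathcal G$ that minimizes $\sum_{j\le r}\hat s_j(K)^2$. Stop with failure if no gain is accepted.
> 3. Return $\hat K=K_0$.

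Each $\hat s_j$ is lower semicontinuous in $K$, so the minimum is attained. Ties are broken by a fixed measurable rule.

### B. Outer Loop: Extending the Horizon

Call $K$ *safe on $[0,h]$* if $\|T_K^h\|\le2$ and $\|R_K^h\|\le2\Lambda$.

**Lemma 1 (Finite and infinite horizons):** *There is a multiple $H$ of $\tau$, with $1\le H\le\mathrm{poly}$ and depending only on $n,M,\varepsilon$, such that the following hold for all $K\in\mathcal G$ and $h\ge0$.*

1. *If $\|T_K^h\|\le2-\varepsilon$ and $\|R_K^h\|\le\Lambda$, then $K$ is safe on $[0,h+\tau]$. In particular, every $K$ is safe on $[0,\tau]$.*
2. *If $\|T_K^h\|\le2$, then $s_j(K)\le4M^2nh/j$ for all $j$.*
3. *If $\|R_K^H\|\le\Lambda$, then $A_K$ is Hurwitz and, with singular values taken at horizon $H$,*
$$
\|T_K\|_\infty\le s_1(K)+\frac\varepsilon2,\qquad 0\le\|T_K\|_2^2-\frac1H\sum_js_j(K)^2\le\frac{\varepsilon^2}4 .
$$

### C. Inner Loop: Off-Policy Evaluation

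In this subsection $h\le H$, and the gain $K_0$ used in the experiments is safe on $[0,h]$.

**Lemma 2 (Sampling error):** *We have $\Phi_K\ge0$ and $\mathbb E\|z\|^2\le\mathrm{poly}$. There are $N,1/\delta\le\mathrm{poly}$ such that, with probability at least $1-\alpha\tau/(2H)$,*
$$
|\hat\Phi_K(a)-\Phi_K(a)|+\big|\|\hat Sa\|^2-\|Sa\|^2\big|\le\eta\big(\Phi_K(a)+\|Sa\|^2\big) \tag{7}
$$
*for all $a$ and all $K\in\mathcal G$.*

**Lemma 3 (Feasible gains are accepted):** *If (7) holds, then every $K^\star\in\mathcal K$ is accepted, and for all $j$,*
$$
\hat s_j(K^\star)^2\le\frac{s_j(K^\star)^2}{(1-\rho)^2}+O(\eta).
$$

**Lemma 4 (Accepted gains are nearly feasible):** *If (7) holds, then every accepted $K$ satisfies $\|R_K^h\|\le\Lambda$ and, for all $j$,*
$$
s_1(K)\le\frac1{1-2\rho}+O(\sqrt\eta),\qquad s_j(K)^2\le\Big(\frac{1-\rho}{1-2\rho}\Big)^2\hat s_j(K)^2+O(\sqrt\eta).
$$

The bounds in Lemma 4 do not depend on which safe gain produced the data. Errors therefore do not accumulate along the outer loop.

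### D. Stability, Optimality, and Sample Complexity

We state the main result in the original scaling.

**Theorem 2 (Small-gain theorem for learning):** *Let Assumptions 1 and 2 hold, with $\rho\gamma\le\frac14-\varepsilon$, $0<\varepsilon\le\frac14$ and $0<\alpha<1$. With probability at least $1-\alpha$, Algorithm 1 returns $\hat K\in\mathcal G$ such that $A_{\hat K}$ is Hurwitz and*
$$
\|T_{\hat K}\|_\infty\le\frac{\gamma}{1-2\rho\gamma}+\varepsilon\gamma,\qquad
\|T_{\hat K}\|_2\le\frac{\inf_{K\in\mathcal K}\|T_K\|_2}{1-2\rho\gamma}+\varepsilon\gamma. \tag{8}
$$
*On the same event, the number of episodes, their total duration, the number of samples, and the total energy $\gamma^{-2}\sum\int|z|^2\mathrm dt$ are polynomial in $p,M,1/\varepsilon,1/\alpha$.*

*Proof.* Take $\gamma=1$. By Lemma 1(1), the initial gain is safe on $[0,\tau]$.

Suppose that the current gain is safe on $[0,h]$ and that (7) holds. By Lemma 3, some gain is accepted. Since $(1-2\rho)^{-1}\le2-4\varepsilon$, Lemma 4 shows that the selected gain has $\|T_K^h\|\le2-\varepsilon$ and $\|R^h_K\|\le\Lambda$. It is therefore safe on $[0,h+\tau]$.

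There are $H/\tau$ stages, each with fresh noise. By Lemma 2 and a union bound, (7) holds at all of them with probability at least $1-\alpha/2$. The expected energy, up to and including the first stage at which (7) fails, is $\mathrm{poly}$. Markov's inequality bounds that energy by $\mathrm{poly}$ outside a further event of probability $\alpha/2$.

At the last stage, Lemmas 4 and 1(3) give stability and the first bound in (8). For the second, fix $K^\star\in\mathcal K$. Use Lemma 4, the minimality of $\hat K$, and Lemma 3, in that order:
$$
\sum_{j\le r}s_j(\hat K)^2\le\Big(\frac{1-\rho}{1-2\rho}\Big)^2\sum_{j\le r}\hat s_j(K^\star)^2+O(r\sqrt\eta)\le\frac{\sum_{j\le r}s_j(K^\star)^2}{(1-2\rho)^2}+O(r\sqrt\eta).
$$
By Lemma 1(2),
$$
\sum_{j>r}s_j(\hat K)^2\le16M^4n^2H^2/r\le H\varepsilon^2/4 .
$$
Divide by $H$ and apply Lemma 1(3) to both gains:
$$
\|T_{\hat K}\|_2^2\le\frac{\|T_{K^\star}\|_2^2}{(1-2\rho)^2}+\frac{\varepsilon^2}2+O(r_0\sqrt\eta).
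$$
The last term is at most $\varepsilon^2/2$ when $c_0$ is small. Take square roots and the infimum over $K^\star$. ∎

**Remark 3:** By (8), $\rho\|T_{\hat K}\|_\infty<1/2$. So $\hat K$ stabilizes the physical loop (1), and continues to do so if $\Sigma$ is replaced by any well-posed perturbation of gain at most $2\rho$. The cost in (8) is the actual $\mathcal H_2$ norm, whereas [1]–[3] minimize an upper bound on it.

### E. Invertible Noise Matrix

If the noise reaches every state directly, the obstruction of Remark 2 disappears. Write $\Theta=[A\ B]$.

**Theorem 3:** *Let $D$ be known and invertible, with $\|A\|,\|B\|,\|D\|,\|D^{-1}\|,\rho\le M$. An average over $\mathrm{poly}$ episodes, each sampled twice, gives $\hat\Theta$ such that $\|D^{-1}(\hat\Theta-\Theta)\|\le\rho'$ with probability at least $1-\alpha$. Here*

1. *$\rho'=\rho+\varepsilon$ under Assumption 1;*
2. *$\rho'=\sqrt{2p}\,\rho+\varepsilon$ if $D=I$, the loop is well posed, and the causal operator $\Sigma$ satisfies only $\|\Sigma(z)\|_{L_2[0,t]}\le\rho\|z\|_{L_2[0,t]}$.*

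*Suppose also that some stabilizing gain has $\|T_K\|_\infty<\gamma$, and that $2\rho'\gamma<1$. On the same event, the level $\gamma/(1-\rho'\gamma)$ is strictly feasible for $\hat\Theta$. The game Riccati gain for $\hat\Theta$ at that level stabilizes $\Theta$, with $\mathcal H_\infty$ norm below $\gamma/(1-2\rho'\gamma)$.*

*Proof.* Apply $u=\beta$ on $[0,h]$. Put $z^0=(Dw,\beta)$, $\Xi=\operatorname{diag}(DD^\top,I)$, and $s=\vartheta h$ with $0<\vartheta\le\frac12$. Let $\hat\Theta$ be the sample mean of
$$
Y=\frac{(x(h)-x(s))\,z(s)^\top\Xi^{-1}}{s(h-s)} .
$$
We have $\sup_t|z-z^0|\le\mathrm{poly}\cdot\sqrt h\,\|z\|$. For $h\le1/\mathrm{poly}$ this gives $\|z\|\le2\|z^0\|$, and the root mean square of $\sup_t|z-z^0|$ is at most $\mathrm{poly}\cdot h^{3/2}$. The increment $w(h)-w(s)$ is independent of $z(s)$. Hence, up to an error of norm $\mathrm{poly}\cdot h/\vartheta$,
$$
D^{-1}(\mathbb EY-\Theta)=\frac1{s(h-s)}\,\mathbb E\Big[\int_s^hv\,\mathrm dt\ z^0(s)^\top\Xi^{-1}\Big]. \tag{9}
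$$

In case 1, replacing $v$ by $\Sigma(z^0)$ causes an error of the same order. For unit vectors $y,c$, put $k(t)=\min(t,s)c$. By the Cameron–Martin formula,
$$
\mathbb E\Big[y^\top\!\!\int_s^h\Sigma(z^0)\mathrm dt\ z^0(s)^\top\Xi^{-1}c\Big]=\frac{\mathrm d}{\mathrm d\mu}\Big|_{\mu=0}\mathbb E\,y^\top\!\!\int_s^h\Sigma(z^0+\mu k)\,\mathrm dt .
$$
The right side has modulus at most $\rho\sqrt{h-s}\,\|k\|\le\rho s\sqrt{h(h-s)}$. The main term of (9) thus has norm at most $\rho/\sqrt{1-\vartheta}$. Take $\vartheta=1/\mathrm{poly}$.

In case 2, take $\vartheta=\frac12$. Since $\mathbb E\|z^0\|^2=ph^2/2$, the Cauchy–Schwarz inequality bounds (9) by $\sqrt{2p}\,\rho+\mathrm{poly}\cdot h$.

In both cases choose $h=1/\mathrm{poly}$ so that the bias is at most $\rho'-\varepsilon/2$. Then $Y$ has second moment $\mathrm{poly}$, and Chebyshev's inequality gives the estimate.

Finally, replacing $\Theta$ by $\Theta+D\Delta$ changes $T_K$ to $T_K(I-\Delta T_K)^{-1}$. Apply the small-gain theorem once from $\Theta$ to $\hat\Theta$, and once back. ∎

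## IV. Limiting Examples

In this section a learner may observe $x$ continuously, randomize, and choose its inputs and its finitely many episodes in any nonanticipative way.

### A. The Factor in the $\mathcal H_\infty$ Bound

**Theorem 4:** *Let $\gamma=1$, $0<\rho<\frac12$ and $\gamma'<1/(1-2\rho)$. There are a two-element class $\mathcal G$ and two scalar plants satisfying Assumptions 1 and 2 with the following property. Every learner with output in $\mathcal G$, whatever its amount of data, has $\|T_{\hat K}\|_\infty>\gamma'$ with probability at least $1/2$ on one of them.*

*Proof.* Let $k>0$, $\ell=\sqrt{1+k^2}$, $M=\ell$ and $\mathcal G=\{k,-k\}$. Take
$$
A=\rho k-\ell,\qquad B=\pm\rho,\qquad D=1,\qquad \Sigma(z)=\mp\rho u .
$$
Both physical plants are $\mathrm dx=Ax\,\mathrm dt+\mathrm dw$, so the data have the same law.

The gain with the sign of $B$ has $A_K=-\ell$ and $\mathcal H_\infty$ norm $1$. The other gain has norm $1/(1-2\rho k/\ell)$, which exceeds $\gamma'$ for large $k$. On one of the plants the learner picks that gain with probability at least $1/2$. ∎

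For $\rho>1/3$ we have $1/(1-2\rho)>1/\rho$. So for general classes, robust stabilization cannot be guaranteed beyond $\rho\gamma=1/3$.

### B. Gain versus Incremental Gain

Let $\nu\in\mathbb R^m$ be a unit vector and $0<\rho<1$. Consider the relative dead zone
$$
\mathrm dx=(x+\nu^\top u+v)\mathrm dt+\mathrm dw,\qquad v=-\max\{-\rho|z|,\ \min\{\nu^\top u,\ \rho|z|\}\}. \tag{10}
$$
This $\Sigma$ is memoryless, time-invariant and Lipschitz, and $|v|\le\rho|z|$. The gain $K=3\nu$ has $\|T_K\|_\infty=\sqrt{10}/2$. Thus Assumption 2 holds with $\gamma=2$, $M=3$ and $\mathcal G$ the ball of radius $3$.

**Theorem 5:** *Put $\kappa=e^{-m\rho^2/2}$. For every learner and every $\mathcal E>0$ there is a $\nu$ for which the probability of returning a gain that stabilizes (10), after spending total energy at most $\mathcal E$, is at most $2\kappa+\sqrt{\mathcal E\kappa/2}$.*

*Proof.* Stop the learner when its energy reaches $\mathcal E$. Let $\mathbb P_\nu$ be the law of the experiment under (10), and $\mathbb P_0$ its law under $\mathrm dx=x\,\mathrm dt+\mathrm dw$. The two drifts differ by at most $|u|\,\mathbf 1\{|\nu^\top u|>\rho|u|\}$.

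For uniform $\nu$ and fixed $u$, this indicator has mean at most $2\kappa$ [15, Lemma 2.2]. By Girsanov's theorem, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)$ over $\nu$ is at most $\mathcal E\kappa$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{\mathcal E\kappa/2}$.

If $|\nu^\top\hat K|\le\rho|\hat K|$, then $v$ cancels the feedback and the loop is unstable. Under $\mathbb P_0$ the output $\hat K$ is independent of $\nu$, so it avoids this event with average probability at most $2\kappa$. Add the two bounds. ∎

Success with constant probability and energy polynomial in $m$ therefore requires $\rho\gamma=O(\sqrt{\log m/m})$. Since $D=1$ and $p=m+1$ here, Theorem 3(2) is optimal up to a factor of order $\sqrt{\log m}$.

For rank-deficient $D$, we have not settled the range $1/4\le\rho\gamma\le1/3$, or whether the search in Algorithm 1 can be made efficient when $\mathcal G$ is a ball. Learning without resets is not treated.

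## References

[1] L. Cui and L. Molu, "Robust policy optimization in continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ stochastic control," arXiv:2209.04477.

[2] K. Zhang, B. Hu, and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," arXiv:1910.09496.

[3] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843.

[4] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," *Found. Comput. Math.*, vol. 20, 2020.

[5] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

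[6] S. J. Cusumano and K. Poolla, "Adaptive control of uncertain systems: A new approach," *American Control Conference*, 1988.

[7] X. Chen, U. Ghai, E. Hazan, and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732.

[8] T. Cacoullos, "On upper and lower bounds for the variance of a function of a random variable," *Ann. Probab.*, vol. 10, 1982.

[9] A. Dechant and S. Sasa, "Fluctuation–response inequality out of equilibrium," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[10] W. S. Lee, B. D. O. Anderson, R. L. Kosut, and I. M. Y. Mareels, "A new approach to adaptive robust control," *Int. J. Adapt. Control Signal Process.*, vol. 7, 1993.

[11] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," *NeurIPS*, 2021.

[12] R. Pintelon and J. Schoukens, *System Identification: A Frequency Domain Approach*, 2nd ed., Wiley, 2012.

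[13] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" *ICLR*, 2020.

[14] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

## Appendix A: Lemmas and Proofs

For $K\in\mathcal G$ we have $\|A_K\|\le2M^2$. Each of $F_K$, $[A\ B]$ and $x\mapsto(x,-Kx)$ has norm at most $\sqrt2M$.

A *nominal trajectory with disturbance $d$* is a pair $z=(x,u)$ with $\dot x=Ax+Bu+Dd$ and $x(0)=0$. For any $K$ it satisfies $\dot x=A_Kx+BF_Kz+Dd$. Hence
$$
z=T_K^hd+V_K^hF_Kz,\qquad \|V_K^h\|\le1+\sqrt2M^2\|R_K^h\|, \tag{A.1}
$$
where $V_K^h$ maps an input added to $-Kx$ to the resulting $z$. Its norm is at most $3M^3$ for $K\in\mathcal K$, and at most $4M^2\Lambda$ for safe $K$.

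*Proof of Lemma 1.* (1) Let $\dot x=A_Kx+f$ from rest, with $\|f\|_{L_2[0,h+\tau]}\le1$. Then
$$
|x(h)|^2=2\int_0^hx^\top\dot x\,\mathrm dt\le2\Lambda(2M^2\Lambda+1)\le6M^2\Lambda^2 .
$$
Since $\tau\|A_K\|\le1$, we have $|x|\le e(|x(h)|+1)\le10M\Lambda$ on $[h,h+\tau]$. Therefore
$$
\|R_K^{h+\tau}\|^2\le\Lambda^2+100\tau M^2\Lambda^2\le4\Lambda^2 .
$$
Taking $f=Dd$ and rescaling gives
$$
\|T_K^{h+\tau}\|^2\le(2-\varepsilon)^2+200\tau M^6\Lambda^2\le4 .
$$

(2) The map $d\mapsto\dot x$ has norm at most $2\sqrt2M+M\le4M$. Integration on $L_2([0,h];\mathbb R^n)$ has singular values $h/(\pi(k-\frac12))$, $k\ge1$, each of multiplicity $n$. Its $j$th singular value is thus at most $2nh/(\pi j)$. Compose with $x\mapsto(x,-Kx)$.

(3) For $|x_0|=1$,
$$
e^{A_Kt}x_0=e^{-t}x_0+\big(R_K^H[(A_K+I)e^{-(\cdot)}x_0]\big)(t).
$$
Summing over an orthonormal basis gives $\int_0^H\|e^{A_Kt}\|^2\mathrm dt\le c_1:=16nM^4\Lambda^2$. If $H\ge t_0:=2c_1$, then
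$$
t_0\|e^{A_Kt_0}\|\le\int_0^{t_0}\|e^{A_Kt}\|\,\|e^{A_K(t_0-t)}\|\,\mathrm dt\le c_1 .
$$
So $\|e^{A_Kt_0}\|\le\frac12$, and $A_K$ is Hurwitz. Moreover, the integral of $\|e^{A_Kt}\|^2$ over $[kt_0,(k+1)t_0]$ is at most $4^{-k}c_1$. The impulse response $\Gamma$ of $T_K$ therefore satisfies
$$
\int_0^\infty t\big(\|\Gamma(t)\|+\|\Gamma(t)\|_F^2\big)\mathrm dt\le c_2
$$
for a polynomial $c_2$ in $n,M,\Lambda$.

Testing $T_K^H$ on both sides with the functions $H^{-1/2}e^{i\omega t}$ shows that
$$
\Big\|\int_0^\infty(1-t/H)_+\Gamma(t)e^{-i\omega t}\mathrm dt\Big\|\le s_1(K).
$$
Hence $\|T_K\|_\infty\le s_1(K)+c_2/H$. The Hilbert–Schmidt norm of $T_K^H$ gives
$$
\frac1H\sum_js_j(K)^2=\int_0^\infty(1-t/H)_+\|\Gamma(t)\|_F^2\,\mathrm dt .
$$
Let $H$ be the least multiple of $\tau$ above $\max\{t_0,4c_2/\varepsilon^2\}$. ∎

*Proof of Lemma 2.* In the experiment $F_{K_0}z=\xi$, whose covariance operator is at most $\sigma^2I$. Thus $\|F_{K_0}S\|\le\sigma$, and $\Phi_K\ge0$.

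Let $z^0$ be the Gaussian response of (1)–(2) with $\Sigma=0$. By Lemma 1(2), (A.1) and $\mathbb E\|\xi\|^2\le m\sigma^2bh/2$, we have $\mathbb E\|z^0\|^2\le\mathrm{poly}$. Since $z=z^0+T^h_{K_0}v$ and $\rho\|T^h_{K_0}\|\le\frac12$, we have $\|z\|\le2\|z^0\|$. Therefore $\mathbb E\|z\|^4$ and $\|S\|$ are $\mathrm{poly}$.

The process $z$ has a constant diffusion matrix of Frobenius norm $\mathrm{poly}$, and a drift of $L_2$ norm at most $\mathrm{poly}\cdot\|z\|$. So $\mathbb E\|z-z^\delta\|^2\le\mathrm{poly}\cdot\delta$. Without sampling, $\hat{\mathcal C}$ would be an average of $N$ independent operators with mean $\mathcal C$ and Hilbert–Schmidt second moment $\mathrm{poly}$. Hence
$$
\mathbb E\|\hat{\mathcal C}-\mathcal C\|\le\mathrm{poly}\cdot(\sqrt\delta+N^{-1/2}).
$$
Operator monotonicity of the square root gives $\|\hat S-S\|\le\|\hat{\mathcal C}-\mathcal C\|^{1/2}$.

When $\|\hat S-S\|\le1$, the left side of (7) is at most $\mathrm{poly}\cdot\|\hat S-S\|\,\|a\|^2$, uniformly in $K$. By (5),
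$$
\|a\|^2\le\Phi_K(a)+2M^2\sigma^{-2}\|Sa\|^2 .
$$
So (7) holds once $\|\hat S-S\|\le1/\mathrm{poly}$. Markov's inequality finishes the proof. ∎

*Proof of Lemma 3.* Put
$$
\Psi(d,g)=(1-\rho)\big(\|d\|^2-\rho\|G(d,g)\|^2\big)+\|g\|^2 .
$$
For $X,Z\ge0$,
$$
(X-\rho Z)^2-(1-\rho)(X^2-\rho Z^2)=\rho(X-Z)^2,
$$
and $X^2-\rho Z^2\le0$ when $X\le\rho Z$. So $\Psi$ satisfies (4).

Safety of $K_0$, (A.1) and the choice of $\sigma$ give $\|G(d,g)\|\le2\|d\|+\frac12\sqrt\varepsilon\|g\|$. Hence $\|G(d,g)\|^2\le4(1+\varepsilon)\|d\|^2+\|g\|^2$. Since $4\rho(1+\varepsilon)\le1-3\varepsilon$, the form $\Psi$ is coercive.

Given $a$, let $z=Sa=G(d,g)$ as in Theorem 1(b), and put $P=\lambda\|F_{K^\star}z\|^2$. Because $\|F_{K_0}z\|\le\sigma\|g\|$,
$$
\Phi_{K^\star}(a)\ge(1-\rho)(\|d\|^2-\rho\|z\|^2)+P. \tag{A.2}
$$
By (A.1), $\|T^h_{K^\star}\|\le1$ and the choice of $\lambda$,
$$
\|z\|^2\le(1+\eta)\|T^h_{K^\star}d\|^2+\frac{18M^6}{\eta}\|F_{K^\star}z\|^2\le\|T^h_{K^\star}d\|^2+\eta(\|d\|^2+P). \tag{A.3}
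$$
Substituting (A.3) in (A.2) gives
$$
\Phi_{K^\star}(a)\ge\big((1-\rho)^2-\eta\big)(\|d\|^2+P).
$$

The map $a\mapsto d$ is linear. So $\|T^h_{K^\star}d\|\le s_j(K^\star)\|d\|$ for all $a$ in a subspace of codimension at most $j-1$. On that subspace,
$$
\|Sa\|^2\le\frac{s_j(K^\star)^2+\eta}{(1-\rho)^2-\eta}\,\Phi_{K^\star}(a)\le3\,\Phi_{K^\star}(a).
$$
By (7), on the same subspace $\hat\Phi_{K^\star}\ge(1-4\eta)\Phi_{K^\star}\ge0$ and
$$
\|\hat Sa\|^2\le\Big(\frac{s_j(K^\star)^2}{(1-\rho)^2}+O(\eta)\Big)\hat\Phi_{K^\star}(a).
$$
Every $j$-dimensional subspace meets this one nontrivially, which proves the bound on $\hat s_j$. Acceptance follows from $j=1$ and $s_1(K^\star)\le1$, because $\eta$ is small. ∎

*Proof of Lemma 4.* Let $z$ be a nominal trajectory with disturbance $d$. Suppose that $\phi=F_Kz$ is absolutely continuous, with $\phi(0)=0$ and $\dot\phi\in L_2$. Put
$$
\xi=F_{K_0}z=\phi+(K_0-K)x,\qquad g=(\xi+\dot\xi/b)/\sigma,\qquad W^2=\|z\|^2+\|d\|^2+\|\dot\phi\|^2 .
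$$
Then $z=G(d,g)$, $\|\xi\|\le\sqrt2MW$ and $\|\dot\xi\|\le5M^2W$. Hence
$$
\|g\|^2-\sigma^{-2}\|\xi\|^2\le\frac{40M^4}{\sigma^2b}W^2=\eta W^2 .
$$
By Theorem 1(a), $z=Sa$ with $a$ depending linearly on $z$, and
$$
\Phi_K(a)\le(\|d\|+\rho\|z\|)^2+\lambda\|\phi\|^2+\eta W^2. \tag{A.4}
$$

*Singular values.* Let $f(\theta)=\theta/(1+\rho\theta)$ and $\theta_j=\min\{s_j(K),3\}$. We claim that
$$
\hat s_j(K)^2\ge f(\theta_j)^2-O(\eta). \tag{A.5}
$$
This is trivial if $s_j(K)=0$. Otherwise take $\phi=0$ and let $d$ range over the span of the first $j$ right singular vectors of $T_K^h$. The corresponding $a$ form a $j$-dimensional space.

Scale any nonzero element so that $\|z\|=\theta_j$. Then $\|d\|\le1$, and (A.4) and (7) give
$$
\hat\Phi_K(a)\le(1+\rho\theta_j)^2+O(\eta),\qquad \|\hat Sa\|^2\ge\theta_j^2-O(\eta).
$$
If the last lower bound is not positive, (A.5) is trivial. Otherwise it follows from (6).

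Now $f((1-2\rho)^{-1})=(1-\rho)^{-1}$, and $f'\ge\frac14$ on $[0,3]$. Acceptance and (A.5) therefore give
$$
\theta_1\le(1-2\rho)^{-1}+O(\sqrt\eta)<3 .
$$
So $\theta_j=s_j(K)$ for every $j$, which proves the bound on $s_1$. The bound on $s_j$ follows from (A.5) and $s_j\le(1+\rho s_1)f(s_j)$.

*Resolvent.* Given $\psi\in L_2$, solve $\dot\phi+\phi=\psi$ from rest. Then $\|\phi\|^2+\|\dot\phi\|^2\le\|\psi\|^2$. Let $z=Sa$ be the nominal trajectory with $d=0$ and $F_Kz=\phi$.

Acceptance gives $\hat s_1(K)<\sqrt2$, so $\|\hat Sa\|^2\le2\hat\Phi_K(a)$. By (7) and (A.4),
$$
\|z\|^2\le3\Phi_K(a)\le3\big(\tfrac1{16}+\eta\big)\|z\|^2+3\lambda\|\psi\|^2 .
$$
Hence $\|z\|\le2\sqrt\lambda\|\psi\|$. Since $R_K^hB\psi=x+\dot x$ and $\dot x=[A\ B]z$, we obtain $\|R_K^hB\|\le6M\sqrt\lambda$.

Finally, for any $K^\star\in\mathcal K$,
$$
R_K^h=R_{K^\star}^h+R_K^hB(K^\star-K)R_{K^\star}^h .
$$
Therefore $\|R_K^h\|\le M+12M^3\sqrt\lambda\le\Lambda$. ∎
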